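# Safety of Local Composite Quantile Regression: Worst-case Rates and the Number of Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many equally spaced quantile levels local composite quantile regression needs to match the local linear rate uniformly over error distributions. The model has $p$ continuous covariates, finitely many categories, a twice differentiable mean, and a scale that depends on the category only. The errors are symmetric, with a continuous positive density and bounded variance. Bandwidths come from a grid of polynomial size, and risk is mean integrated absolute error. With a prescribed number $q$ of levels, the worst-case risk is of order $n^{-2/(p+4)}+q^{-1/2}$. When $q$ is selected from $\{1,\dots,Q\}$ by the best rule, the second term becomes $Q^{-3/2}\log Q$; here our bounds agree except for a logarithmic factor on the first term. The lower bound uses a Lipschitz density that nearly vanishes at the quantiles indexed by reciprocals of primes. Selection thus reduces the required number of levels from $n^{4/(p+4)}$ to its cube root, up to logarithms, and no selection rule does better. We also treat higher moments.

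**Keywords:** Local Composite Quantile Regression, Mixed Data, Tuning Parameter Selection, Lower Bound, Prime Numbers.

**JEL Classifications:** C14; C21.

## 1 Introduction

The local linear estimator is attractive partly because its bias and variance involve only two moments of the error. With $p$ continuous covariates and a twice differentiable mean, it attains the optimal rate $n^{-2/(p+4)}$ of Stone (1982) uniformly over error distributions with bounded variance. A practitioner who does not know the error distribution would like any substitute to keep this guarantee.

Local composite quantile regression (CQR) is a leading substitute. Building on Zou and Yuan (2008), Kai, Li, and Zou (2010) fit $q$ quantiles at the levels $k/(q+1)$ with a common slope and average the intercepts. They call the method safe, and state that its asymptotic variance relative to local least squares, $R_1(q)$, tends to one as $q\to\infty$. Zhao and Xiao (2014) study optimal weights for the quantiles. Huang and Lin (2018) extend local CQR to mixed categorical and continuous covariates and study cross-validated bandwidths. Li, Li, and Li (2021) establish the asymptotic optimality of cross-validation for a single quantile with mixed data. These analyses hold the error distribution fixed. Huang and Lin point out that $q$ is a further tuning parameter and leave its choice to the user.

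We ask how far their estimator can be improved by choosing $q$ well. Consider the model

$$Y_i=g(X_i)+\sigma(X_i^d)\varepsilon_i,\qquad X_i=(X_i^c,X_i^d),\quad i=1,\dots,n, \tag{1}$$

where $X_i^c$ is continuous and $X_i^d$ is categorical. As in Huang and Lin (2018), the errors are symmetric with a continuous positive density. We measure risk by mean integrated absolute error and search a bandwidth grid of polynomial size. Under a variance bound, we obtain three results.

1. A prescribed $q$ adds a term of exact order $q^{-1/2}$ to the worst-case risk.
2. Every rule that selects $q\le Q$ adds a term of order at least $Q^{-3/2}\log Q$. A validation rule attains this term, at the cost of a logarithmic factor on $n^{-2/(p+4)}$.
3. For one fixed smooth positive density, $R_1(q)$ can diverge as fast as any given sequence.

The lower bounds use homoscedastic errors, so they also apply to the larger model of Huang and Lin, in which $\sigma$ depends on all covariates.

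The behavior of a sample quantile at a gap in the support is classical (Feldman and Tucker, 1966), as is its effect on the trimmed mean (Stigler, 1973). Bickel (1965) studies worst-case efficiency of trimmed means, and Jaeckel (1971) selects the trimming level from the data. Our problem is different because one distribution must defeat all the candidate grids within one moment budget. The answer depends on the arithmetic of the fractions $k/(q+1)$, and we know of no earlier bound for it. Averaging over a random prime number of nodes, which we use for the upper bound, has a precedent in numerical integration; see Kritzer, Kuo, Nuyens, and Ullrich (2019), who build on work of Bakhvalov.

Section 2 defines the estimator and treats a prescribed $q$. Section 3 treats a selected $q$. Section 4 gives the fixed-density example, and Section 5 concludes. Lemmas and proofs are in the appendices.

## 2 Local CQR Smoothing with a Prescribed Number of Quantiles

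Let $d_{ix}$ count the components in which $X_i^d$ and $x^d$ differ. With $0^0=1$, define

$$K_{ix}=W\Big(\frac{X_i^c-x^c}{h}\Big)\lambda^{d_{ix}}.$$

Throughout, $m=q+1$, $\tau_k=k/m$, and $\rho_\tau(u)=u(\tau-1\{u<0\})$. Let $(\hat a_1,\dots,\hat a_q,\hat b)$ minimize

$$\sum_{k=1}^q\sum_{i=1}^n\rho_{\tau_k}\big(Y_i-a_k-b^T(X_i^c-x^c)\big)K_{ix}. \tag{2}$$

In case of ties, $\hat b$ is any measurable choice based on the observations with positive weight, and $\hat a_k$ is the smallest minimizer given $\hat b$. Put $\tilde g(x)=q^{-1}\sum_k\hat a_k$, or zero if all weights vanish. The estimator $\hat g_{h,\lambda,q}$ is $\tilde g$ truncated to $[-1,1]$. Under Assumption 2, truncation can only reduce the error.

**Assumption 1.** The observations are i.i.d. The covariate $X$ has a fixed density on $[0,1]^p\times\mathcal D$ that is bounded away from zero and infinity. Here $p\ge1$ and $\mathcal D$ is finite.

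**Assumption 2.** For each $z\in\mathcal D$, the function $g(\cdot,z)$ is twice continuously differentiable. It and its partial derivatives up to order two are bounded by one in absolute value. Also $0<\sigma(z)\le1$.

**Assumption 3.** The error $\varepsilon$ is independent of $X$, has a symmetric, continuous and positive density, and satisfies $\mathbb E|\varepsilon|^s\le1$ for a fixed $s\in[2,\infty)$.

**Assumption 4.** The kernel $W$ is nonnegative, bounded, supported in $[-1,1]^p$, and bounded away from zero near the origin.

**Assumption 5.** For a fixed $0<\gamma<1/(p+4)$, the search set satisfies

$$\mathcal H_n\subset[n^{-(1-\gamma)/p},\,n^{-\gamma}]\times[0,1],\qquad |\mathcal H_n|\le n^{1/\gamma}.$$

It contains $(h,0)$ for every power of two $h$ in this range.

**Remark 1.** For $s=2$, Assumption 3 is the error condition of Huang and Lin (2018), after a constant is moved into $\sigma$. Since $\gamma$ can be arbitrarily small, Assumption 5 permits grids of any polynomial size.

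A *tuning rule* chooses $(\hat h,\hat\lambda,\hat q)\in\mathcal H_n\times\mathcal Q$. It may use the sample in (2) and an independent validation sample of size $n$. This covers both leave-one-out cross-validation and sample splitting. Let $\|\cdot\|_1$ be the norm of $L^1(P_X)$, and define

$$\mathcal R_n(\mathcal Q)=\inf_{\text{rules}}\ \sup_{g,\sigma,\varepsilon}\ \mathbb E\|\hat g_{\hat h,\hat\lambda,\hat q}-g\|_1,\qquad r_n=n^{-2/(p+4)}.$$

The supremum is over Assumptions 2 and 3. All statements are for sufficiently large $n$. The positive constants $c,C$ may change between occurrences, but do not depend on $n,q,Q,h,\lambda$ or $x$.

Our error distributions are built as follows. Let

$$\mathcal Z=\{0,1\}\cup\{1/j,\ 1-1/j:\ j\ge2\},\qquad G_0(u)=\int_{1/2}^u\operatorname{dist}(t,\mathcal Z)^{-1/2}dt.$$

For a finitely supported nonnegative sequence $\ell=(\ell_j)_{j\ge2}$, define the quantile function

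$$G_\ell(u)=G_0(u)+\sum_{j\ge2}\ell_j\big[1\{u>1-1/j\}-1\{u\le1/j\}\big]. \tag{3}$$

The $j$th term opens gaps in the support at the levels $1/j$ and $1-1/j$.

**Proposition 1.** *If $U$ is uniform on $(0,1)$, then $G_\ell(U)$ has a symmetric density with Lipschitz constant $1/2$, and*

$$\mathbb E|G_\ell(U)|^s\le2\sum_{D\ge2}D^{-2}\Big(3\log D+\sum_{j\le D}\ell_j\Big)^s. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 to 5, for $1\le q\le n$,*

$$c\,(r_n+q^{-1+1/s})\le\mathcal R_n(\{q\})\le C\,(r_n+q^{-1+1/s}).$$

Both proofs are in Appendix B.

**Remark 2.** The moment bound permits a gap of width about $q^{1/s}$ at the lowest level. The fitted quantile falls on either side of this gap and has weight $1/q$ in the estimator. For $s=2$, the uniform rate $r_n$ therefore requires $q\ge cn^{4/(p+4)}$. This is the order of the number of observations in an optimal window.

## 3 Data-driven Selection of the Number of Quantiles

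A gap at one level can be avoided by changing $q$. The next theorem gives a distribution for which no $q\le Q$ avoids the gaps.

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold. Suppose that $\sigma\equiv1$ and that $g$ vanishes on $B\times\mathcal D$ for a fixed cube $B\subset[0,1]^p$ of positive volume. For each $n$ and $2\le Q\le n$, there is an error density satisfying Assumption 3, with Lipschitz constant depending only on $s$, such that*

$$\min_{(h,\lambda)\in\mathcal H_n}\ \min_{1\le q\le Q}\|\hat g_{h,\lambda,q}-g\|_1\ge c\,Q^{-2+1/s}\log Q$$

*with probability at least $1-3/n$.*

The proof is in Appendix B.

**Remark 3.** Every $m\le Q+1$ has a prime factor $j$, and $1/j$ is then one of the levels $k/m$. It suffices to open gaps at reciprocals of primes. About $Q/\log Q$ gaps share a total width of order $Q^{1/s}$, and each affected quantile has weight at least $1/Q$. This explains both the power and the logarithm.

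**Remark 4.** Theorem 2 bounds the realized loss, so it applies even to an oracle that knows $g$. It also bounds the root integrated squared error. Outside $B$, the mean may have curvature and category effects.

Write $[Q]=\{1,\dots,Q\}$ and

$$\theta_s=\frac{2s}{(2s-1)(p+4)}.$$

**Theorem 3.** *Let Assumptions 1 to 5 hold and $2\le Q\le n$.*

*(i) Put $a_n=(\log n)^3$ if $s=2$, and $a_n=(\log\log n)^2$ if $s>2$. Then*

$$c\big(r_n+Q^{-2+1/s}\log Q\big)\le\mathcal R_n([Q])\le C\big((a_n/n)^{2/(p+4)}+Q^{-2+1/s}\log Q\big).$$

*(ii) Suppose that $Q\ge n^\theta$ for a fixed $\theta>\theta_s$. If $s>2$, then $\mathcal R_n([Q])\le Cr_n$. If $s=2$, then $\mathcal R_n([Q])\le C(\log n/n)^{2/(p+4)}$.*

The proof is in Appendix B.

One rule attains all these upper bounds, and it does not use $s$. List the fitted candidates as $g_1,\dots,g_M$. Using the validation sample $(X_i',Y_i')$, choose $j$ to minimize

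$$\max_{k,l}\Big|\frac1n\sum_{i=1}^n\big(Y_i'-g_j(X_i')\big)\operatorname{sign}\big(g_k(X_i')-g_l(X_i')\big)\Big|. \tag{5}$$

This is a regression version of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001).

**Remark 5.** If $Q\le n^\theta$ with $\theta<\theta_s$, the risk has exact order $Q^{-2+1/s}\log Q$, which exceeds $r_n$ by a power of $n$. Thus $\theta_s$ is the sharp threshold exponent. Table 1 compares it with the threshold from Theorem 1.

Table 1: Threshold exponent of $n$ for the number of levels.

| | General | $p=1,\ s=2$ | $p=1,\ s=4$ |
|---|---|---|---|
| Prescribed $q$ | $2s/[(s-1)(p+4)]$ | $4/5$ | $8/15$ |
| Selected $q\le Q$ | $2s/[(2s-1)(p+4)]$ | $4/15$ | $8/35$ |

**Remark 6.** The upper bounds use only candidates for which $q+1$ is prime, so that their grids are disjoint. In contrast, the customary values $q=5,9,19$ all include the median, and one gap affects all three.

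## 4 An Example with a Fixed Error Density

The density in Theorem 2 changes with $n$ and $Q$. Increasing $q$ can also be harmful when the density is fixed. For a unit-variance error with differentiable quantile function $G$, the variance factor in Kai, Li, and Zou (2010) and Huang and Lin (2018) is

$$R_1(q)=\frac1{q^2}\sum_{k,l=1}^q(\tau_k\wedge\tau_l-\tau_k\tau_l)\,G'(\tau_k)G'(\tau_l). \tag{6}$$

**Theorem 4.** *For any positive sequence $(M_q)$, there is a bounded, symmetric, positive and infinitely differentiable density with unit variance that has the following properties.*

*(i) $R_1(q)\ge M_q$ for every $q\ge1$.*

*(ii) Under the conditions of Theorem 2 on the design, kernel, search set, $g$ and $\sigma$, with probability tending to one,*

$$\|\hat g_{h,\lambda,q}-g\|_1\ge\frac{c}{q^{3/2}\log q}\quad\text{for all }(h,\lambda)\in\mathcal H_n\text{ and }\log n\le q\le n.$$

The proof is in Appendix B.

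**Remark 7.** By (i), the limit $R_1(q)\to1$ needs a condition beyond symmetry, smoothness, positivity and finite variance. By (ii), taking $q\asymp n^\theta$ with $0<\theta<4/[3(p+4)]$ makes the estimator polynomially slower than $r_n$ at this one density.

## 5 Conclusions

In model (1) with bounded error variance, equally spaced local CQR has the uniform local linear rate exactly when a prescribed number of levels is at least of order $n^{4/(p+4)}$. Selecting that number divides the threshold exponent by three. The prime-gap example shows that no tuning rule lowers it further.

Three questions remain open. The logarithmic factors multiplying $r_n$ in Theorem 3 may not be necessary. Our upper bounds do not cover a scale that varies with the continuous covariates. Finally, we prove them for rule (5), and not for least squares cross-validation.

## Appendix A Lemmas

For given $(x,h,\lambda)$, the *window* is the set of observations with $K_{ix}>0$. In Lemmas 1 to 4, sums over $i$ run over the window. Put

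$$N=nh^p,\qquad w_i=\frac{K_{ix}}{\sum_lK_{lx}},\qquad Z_i=\frac{X_i^c-x^c}h,\qquad \bar Z=\sum_iw_iZ_i.$$

Then $n^\gamma\le N\le n$ and $|Z_i|\le\sqrt p$.

**Lemma 1.** *There are $c_1\in(0,1]$ and an event $\mathcal E_n$, determined by the design and of probability at least $1-1/n$, on which the following holds for all $x$ and all $(h,\lambda)\in\mathcal H_n$. The window is nonempty, has at most $CN$ observations, and satisfies $\max_iw_i\le C/N$. For every unit vector $u$,*

$$\sum_iw_i1\{u^T(Z_i-\bar Z)\ge c_1\}\ge c_1. \tag{7}$$

*Proof.* Partition $[0,1]^p$ into cubes of side $1/\lceil n^{(1-\gamma/2)/p}\rceil$. Each pair of a cube and a category has expected count of order $n^{\gamma/2}$. Let $\mathcal E_n$ be the event that every count is within a factor two of its mean. Chernoff's inequality gives the probability bound.

The side of these cubes is $o(h)$, uniformly in $h$. So the window has at most $CN$ observations. It also contains a cube of side $ch$, in category $x^d$, on which $K_{ix}\ge c$. This gives $w_i\le C/N$.

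That cube contains two subcubes, each of weight at least $c$, whose projections on $u$ are separated by a fixed multiple of $h$. Thus $z_i=u^T(Z_i-\bar Z)$ satisfies $\sum_iw_i|z_i|\ge c$. Since $\sum_iw_iz_i=0$ and $|z_i|\le2\sqrt p$, (7) follows. □

In Lemmas 2 to 4 we condition on a design in $\mathcal E_n$. In each application, the observations in the window satisfy

$$Y_i-g(x)-\nabla g(x)^T(X_i^c-x^c)=e_i+d_i,\qquad e_i=G(U_i),\quad |d_i|\le\bar d. \tag{8}$$

Here the $U_i$ are independent uniform variables, and $G$ is the quantile function of a continuous distribution function $F$. Let $\hat u_k$ be the smallest weighted $\tau_k$-quantile of the $U_i$. Define

$$S_m=\frac1q\sum_{k=1}^qG(\hat u_k),\qquad \omega(\tau,\delta)=\operatorname{Leb}\{y:|F(y)-\tau|\le\delta\},$$

$$\zeta=\sup_{H,I}\Big|\sum_iw_i1\{Z_i\in H\}\big(1\{U_i\in I\}-|I|\big)\Big|.$$

The supremum is over half-spaces $H$ and intervals $I\subset[0,1]$. In particular, $|\hat u_k-\tau_k|\le\zeta$.

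The sets $H\times I$ form a VC class whose dimension depends only on $p$. Symmetrization and the entropy integral for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) give

$$\mathbb E\zeta\le C\Big(\sum_iw_i^2\Big)^{1/2}\le CN^{-1/2}. \tag{9}$$

The next lemma controls the common slope without symmetry or a lower bound on the density.

**Lemma 2.** *Suppose that (8) holds, and fix $\kappa\in(0,1]$. There is $C$, depending on $\kappa$ but not on $F$, such that every set $\mathcal K$ of at least $\kappa q$ indices satisfies*

$$|\tilde g(x)-g(x)-S_m|\le C\bar d+\frac Cq\sum_{k\in\mathcal K}\omega(\tau_k,C\zeta).$$

*Proof.* Put $v=h(\hat b-\nabla g(x))$ and $t=|v|$. Changing each observation by at most a given amount changes a weighted quantile by at most that amount. Hence the left side is at most $\bar d+\sqrt p\,t$. Let $\eta=c_1^2/4$. We may assume that $t>\bar d/\eta$.

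Put $z_i=v^T(Z_i-\bar Z)/t$ and $\alpha_k=\hat a_k-g(x)+v^T\bar Z$. The subgradient conditions for (2) give numbers $\xi_{ik}\in[0,1]$ with

$$\sum_iw_i\xi_{ik}=\tau_k,\qquad \sum_k\sum_iw_iz_i\xi_{ik}=0. \tag{10}$$

Here $\xi_{ik}=1$ if $e_i<\alpha_k+tz_i-d_i$, and $\xi_{ik}=0$ under the reverse strict inequality. Define

$$\Delta_{ik}=\xi_{ik}-1\{e_i\le\alpha_k\},\qquad P_k=\sum_{i:\,|z_i|>\eta}w_iz_i\Delta_{ik},$$

$$J_k=F(\alpha_k+c_1t/2)-F(\alpha_k-c_1t/2).$$

Every term of $P_k$ is nonnegative, because $|d_i|<\eta t$. If $z_i\ge c_1$ and $\alpha_k<e_i\le\alpha_k+c_1t/2$, then $\Delta_{ik}=1$. If $z_i\le-c_1$ and $\alpha_k-c_1t/2\le e_i\le\alpha_k$, then $\Delta_{ik}=-1$. Applying (7) in both directions gives

$$P_k\ge c_1^2J_k-2\zeta. \tag{11}$$

If $|z_i|\le\eta$, then $\Delta_{ik}=0$ unless $|e_i-\alpha_k|\le2\eta t\le c_1t/2$. Therefore

$$\sum_{i:\,|z_i|\le\eta}w_i|\Delta_{ik}|\le J_k+\zeta. \tag{12}$$

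Writing $z_i$ as a constant plus an integral of half-space indicators, and using $\sum_iw_iz_i=0$, gives $|\sum_iw_iz_i1\{e_i\le\alpha_k\}|\le C\zeta$. Together with (11) and (12), this yields

$$\sum_iw_iz_i\xi_{ik}\ge P_k-\eta J_k-C\zeta\ge\tfrac34P_k-C\zeta.$$

By (10), $q^{-1}\sum_kP_k\le C\zeta$. The first equation in (10) also gives

$$|\tau_k-F(\alpha_k)|\le P_k/\eta+J_k+2\zeta.$$

Thus the numbers $\delta_k=J_k+|\tau_k-F(\alpha_k)|$ have average at most $C\zeta$.

On $[\alpha_k-c_1t/2,\alpha_k+c_1t/2]$ we have $|F-\tau_k|\le\delta_k$. Hence $c_1t\le\omega(\tau_k,\delta_k)$ for every $k$. At least half of the indices in $\mathcal K$ have $\delta_k\le2C\zeta/\kappa$. Summing over these indices proves the lemma. □

The proof of the next lemma uses the perturbation and coupling method of Chatterjee (2019).

**Lemma 3.** *Suppose that $g=0$ on $B\times\mathcal D$, $\sigma\equiv1$, and the errors have quantile function $G$. Fix $c_0\in(0,1)$, and assume that $G(u')-G(u)\ge c_0(u'-u)$ whenever $u'>u$. Let $j\ge2$ divide $m$. Assume that, for some $0<t<1/j$ with $t\le(jn)^{-1/2}$,*

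$$G(1/j+t)-G(1/j-t)\ge L,\qquad 0<L\le\sqrt m/c_0.$$

*Assume also one of the following:*

*(a) $m\ge40$, and $G$ is Lipschitz on $[0.35,0.48]$ with constant $1/c_0$;*

*(b) $m<40$, $L\ge c_0$, and $G=aG_\ell$ for some $0<a\le1$ and some $\ell$.*

*Then, for each $(h,\lambda)\in\mathcal H_n$,*

$$\mathbb P\big(\|\hat g_{h,\lambda,q}-g\|_1<cL/m\big)\le\exp(-cn^{\gamma p}).$$

*The constant $c$ depends on $G$ only through $c_0$.*

*Proof.* First fix $x$ with $x^c+[-h,h]^p\subset B$, so that (8) holds with $\bar d=0$.

*Step 1: two perturbations.* Let $A$ be a large constant, chosen below. Put

$$\psi_j(u)=\sqrt j\,\min(u,1-u,1/j).$$

Take $\psi=\psi_2+\psi_j$ if $N\ge16A^2j$, and $\psi=\psi_2$ otherwise. Define

$$T_\pm(u)=u\pm AN^{-1/2}\psi(u).$$

For large $n$, these are increasing bijections of $[0,1]$ with $|T_\pm'-1|\le1/2$. Since $\int(\psi')^2\le8$, the squared density of $T_\pm(U)$ has integral

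$$\int_0^1\frac{du}{T_\pm'}=1+\int_0^1\frac{(T_\pm'-1)^2}{T_\pm'}\,du\le1+\frac{16A^2}N.$$

The window has at most $CN$ observations. The Cauchy–Schwarz inequality therefore gives, for every measurable set $E$,

$$\mathbb P\big((T_\pm U_i)_i\in E\big)\le e^{CA^2}\,\mathbb P\big((U_i)_i\in E\big)^{1/2}. \tag{13}$$

Let $\tilde g_\pm$ be the untruncated estimates computed from the responses $G(T_\pm U_i)$.

*Step 2: separation of the quantile averages.* There is a constant $C_1$, independent of $A$, such that for $A\ge2C_1+2$ the following event $\mathcal A$ has probability at least $1/2$:

$$\zeta\le C_1N^{-1/2},\qquad\text{and}\qquad |\hat u_{m/j}-1/j|\le C_1(jN)^{-1/2}\ \text{ if }N\ge16A^2j.$$

For the first condition use (9). For the second, note that $C_1(jN)^{-1/2}\le1/(4j)$. Apply Chebyshev's inequality to the weighted empirical distribution function at $1/j\pm C_1(jN)^{-1/2}$, where its variance is at most $C/(jN)$.

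Work on $\mathcal A$, and consider the average of nonnegative terms

$$D=\frac1q\sum_k\big[G(T_+\hat u_k)-G(T_-\hat u_k)\big].$$

At least half of the levels lie in $[1/4,3/4]$. For these levels $\psi(\hat u_k)\ge1/5$, so $D\ge c_0AN^{-1/2}/5$.

If $N\ge16A^2j$, then $\psi(\hat u_{m/j})\ge\frac34j^{-1/2}$. It follows that $T_+\hat u_{m/j}\ge1/j+t$ and $T_-\hat u_{m/j}\le1/j-t$. Hence $D\ge L/m$.

If $N<16A^2j$, then $AN^{-1/2}\ge1/(4\sqrt m)\ge c_0L/(4m)$. In both cases,

$$D\ge c\,(AN^{-1/2}+L/m), \tag{14}$$

with $c$ independent of $A$.

*Step 3: the slopes.* Apply Lemma 2 to the quantile functions $G\circ T_\pm$. Both have the same $\zeta$ and $\hat u_k$ as the original sample.

In case (a), take $\mathcal K=\{k:0.38\le\tau_k\le0.45\}$, which has at least $q/25$ elements. For large $n$, the intervals $T_\pm([\tau_k-C\zeta,\tau_k+C\zeta])$ lie in $(0.35,0.48)$. The bound in Lemma 2 is then at most $CN^{-1/2}$, with $C$ independent of $A$. By (14), this is at most $D/4$ for large $A$.

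In case (b), take all indices. For large $n$, we have $\psi\ge1/50$ on each interval $[\tau_k-C\zeta,\tau_k+C\zeta]$. For large $A$, its image under either $T_+$ or $T_-$ lies strictly on one side of $\tau_k$, within distance $o(1)$. Only finitely many levels occur when $m<40$, and $\mathcal Z$ has no accumulation point in $(0,1)$. These images therefore avoid $\mathcal Z$. By continuity of $G_0$, the bound in Lemma 2 is $o(1)$, uniformly in $\ell$. Since $L/m\ge c_0/40$, it is again at most $D/4$.

Fix such an $A$. On $\mathcal A$ we have $\tilde g_+-\tilde g_-\ge D/2$. Hence $\mathbb P(|\tilde g_\pm|\ge cL/m)\ge1/4$ for at least one sign. By (13), and because $L/m$ is bounded,

$$\mathbb P\big(|\hat g_{h,\lambda,q}(x)|\ge cL/m\big)\ge c_2 \tag{15}$$

for a constant $c_2>0$.

*Step 4: integration.* Fix a category. Tile a part of $B$ of volume at least $c$, at distance at least $h$ from its boundary, by $J\ge ch^{-p}$ grid cubes of side $3h$. Points with the same offset in different tiles have disjoint windows, so their estimates are independent.

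Let $V$ be the fraction of the tiled region on which the event in (15) occurs. Jensen's inequality over the offset gives $\mathbb Ee^{-JV}\le(1-c_2/2)^J$. Thus $\mathbb P(V\le c_2/4)\le e^{-c_2J/4}$. Since $h^{-p}\ge n^{\gamma p}$ and the design density is bounded below, the result follows. □

Let $\Lambda_m$ be the uniform distribution on $\{1/m,\dots,(m-1)/m\}$. For a probability distribution $\nu$ on $\{2,\dots,Q\}$, put $\Lambda^\nu=\sum_m\nu(m)\Lambda_m$. The next proof uses the standard identity between distances of quantile functions and of distribution functions; see Bobkov and Ledoux (2019).

**Lemma 4.** *Under Assumptions 1 to 5, the following hold for every $x$ and $(h,0)\in\mathcal H_n$.*

*(a) $\mathbb E|\hat g_{h,0,q}(x)-g(x)|\le C(h^2+N^{-1/2}+q^{-1+1/s})$.*

*(b) Suppose that $\Lambda^\nu(I)\le A_1|I|+A_2$ for all intervals $I$, where $A_1\ge1$. Put $b_n=\log n$ if $s=2$, and $b_n=1$ if $s>2$. Then*

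$$\sum_m\nu(m)\,\mathbb E|\hat g_{h,0,m-1}(x)-g(x)|\le C\big(h^2+A_1\sqrt{b_n/N}+A_2Q^{1/s}\big).$$

*Proof.* Equation (8) holds with $e_i=\sigma(x^d)\varepsilon_i$ and $\bar d\le Ch^2$. Let $\hat F$ be the weighted empirical distribution function of the $e_i$. Put $\bar F=\min(F,1-F)$, so that $\bar F(y)\le\min(1,|y|^{-s})$.

Apply Lemma 2 to the levels in $[1/4,3/4]$. When $C\zeta\le1/8$, only values of $y$ with $1/8\le F(y)\le7/8$ contribute to $\omega$. These lie in $[-3,3]$, so

$$|\tilde g(x)-g(x)|\le|S_m|+Ch^2+C\int_{-3}^3\Lambda_m\big([F(y)-C\zeta,F(y)+C\zeta]\big)\,dy. \tag{16}$$

By (9) and truncation, the event $C\zeta>1/8$ contributes at most $CN^{-1/2}$ to the risk.

(a) Since $\Lambda_m(I)\le2|I|+1/q$, the integral in (16) has mean at most $C(N^{-1/2}+1/q)$. The number $S_m$ is the mean of the distribution function $y\mapsto\Lambda_m([0,\hat F(y)])$. Also

$$|\Lambda_m([0,u])-u|\le\min(1/m,u,1-u).$$

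Jensen's inequality now gives

$$\mathbb E\Big|S_m-\sum_iw_ie_i\Big|\le\int\min(1/m,\bar F(y))\,dy\le Cm^{-1+1/s}.$$

Finally, $\mathbb E|\sum_iw_ie_i|\le CN^{-1/2}$.

(b) Let $I_y$ be the closed interval with endpoints $F(y)$ and $\hat F(y)$. Symmetry gives $\sum_kG(\tau_k)=0$. Moreover,

$$|G(\hat u_k)-G(\tau_k)|\le\int1\{\tau_k\in I_y\}\,dy.$$

Thus $|S_m|\le\int\Lambda_m(I_y)\,dy$. Averaging (16) over $m$ bounds the left side of (b) by

$$C\Big(h^2+N^{-1/2}+\mathbb E\sup_{|I|\le C\zeta}\Lambda^\nu(I)+\int\mathbb E\Lambda^\nu(I_y)\,dy\Big). \tag{17}$$

The third term is at most $CA_1N^{-1/2}+A_2$.

The measure $\Lambda^\nu$ is supported in $[1/Q,1-1/Q]$. By Markov's inequality, $I_y$ meets this interval with probability at most $\min(1,Q\bar F(y))$. Therefore

$$\mathbb E\Lambda^\nu(I_y)\le CA_1\min\Big(\sqrt{\bar F(y)/N},\ \bar F(y)\Big)+A_2\min\big(1,Q\bar F(y)\big). \tag{18}$$

The last term has integral at most $CA_2Q^{1/s}$. If $s>2$, then $\int\sqrt{\bar F}\le C$. If $s=2$, then $\int_{|y|>\sqrt N}\bar F\le2N^{-1/2}$, while

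$$\int_{|y|\le\sqrt N}\sqrt{\bar F}\le\Big(\int(1+|y|)\bar F(y)\,dy\Big)^{1/2}\Big(\int_{|y|\le\sqrt N}\frac{dy}{1+|y|}\Big)^{1/2}\le C\sqrt{\log n}.$$

This proves (b). □

For the next lemma, let $\varphi$ be Euler's function. We use the Brun–Titchmarsh inequality of Montgomery and Vaughan (1973, Theorem 2). It states that, for $y>0$ and $H>b$, the interval $(y,y+H]$ contains at most

$$\frac{2H}{\varphi(b)\log(H/b)} \tag{19}$$

primes in any reduced residue class modulo $b$. We also use the following classical estimates (Hardy and Wright, 2008, Chapters XVIII and XXII), in which $j$ runs over primes:

- For $Q\ge2$, the numbers of primes in $[2,Q]$ and in $(Q/2,Q]$ are both of order $Q/\log Q$.
- $\sum_{j\le Q}1/j=\log\log Q+\text{constant}+o(1)$.
- $\prod_{j\le Q}(1-1/j)^{-1}\le C\log Q$.
- $b/\varphi(b)\le C\log\log(16b)$.

**Lemma 5.** *Fix $0<\eta<1/2$. Let $\nu_P(m)$ be proportional to $1/m$ on the primes in $(P,Q]$. For every interval $I$:*

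*(a) If $P=Q/2$ and $Q\ge2$, then $\Lambda^{\nu_P}(I)\le C(|I|+Q^{-2})\log Q$.*

*(b) If $P=Q/2$ and $Q\ge2$, then $\Lambda^{\nu_P}(I)\le C(|I|+Q^{-2+\eta})\log\log(16Q)$.*

*(c) If $P=Q^{1-\eta/4}$ and $Q$ is sufficiently large, then $\Lambda^{\nu_P}(I)\le C(|I|+Q^{-2+\eta})$.*

*The constants depend only on $\eta$.*

*Proof.* The fractions $k/m$, with $m\le Q$ prime and $1\le k<m$, are distinct and at least $Q^{-2}$ apart. For $P=Q/2$, each has mass at most $CQ^{-2}\log Q$. This proves (a).

For (b) and (c) we may take $Q$ large, so that $P\ge Q^{1-\eta/4}$. Put $\delta=Q^{-2+\eta}$. By covering, it suffices to treat $I=[u-\delta,u+\delta]$. Let $\Sigma$ be the sum of $m^{-2}$ over the fractions $k/m\in I$ with $m\in(P,Q]$ prime and $1\le k<m$. Then

$$\Lambda^{\nu_P}(I)\le2\Sigma\Big/\sum_{P<m\le Q,\ m\text{ prime}}\frac1m. \tag{20}$$

Dirichlet's approximation theorem gives coprime integers $a,b$ such that $1\le b\le\delta^{-1/2}$ and $\beta=bu-a$ satisfies $|\beta|\le\delta^{1/2}$. Note that

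$$P/b\ge P\delta^{1/2}\ge Q^{\eta/4}.$$

Put $R=\max(|\beta|,2b\delta)$. Assign to each fraction in $\Sigma$ the integer $l=kb-am$. Since $m$ is a prime larger than $b$, the integer $l$ is nonzero and coprime to $b$. It satisfies

$$|l-m\beta|\le mb\delta,\qquad |l|\le2QR\le Q.$$

Given $l$, the prime $m$ lies in one reduced residue class modulo $b$, and $(l,m)$ determines $k$. We claim that each $l$ contributes to $\Sigma$ at most

$$\frac{Cb\delta}{\varphi(b)\,\max(|l|,PR)\,\log Q}. \tag{21}$$

If $|\beta|\le2b\delta$, then $m\ge M=\max(P,|l|/(3b\delta))$. Apply (19) to the intervals $(2^{i-1}M,2^iM]$, $i\ge0$. The contribution is at most $C/(\varphi(b)M\log Q)$, which gives (21).

If $|\beta|>2b\delta$, then

$$\frac{|l|}{|\beta|+b\delta}\le m\le\frac{|l|}{|\beta|-b\delta}.$$

This range has length less than $H=4|l|b\delta/\beta^2$, and on it $m^{-2}\le3\beta^2/l^2$. If it meets $(P,Q]$, then $|l|\ge P|\beta|/2=PR/2$. In that case $H/b\ge2P\delta/|\beta|\ge Q^{\eta/4}$. So (19) again gives (21).

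For $P=Q/2$, there are at most $4QR$ nonzero values of $l$. Hence $\Sigma\le Cb\delta/(\varphi(b)\log Q)$. The denominator in (20) is at least $c/\log Q$, and (b) follows.

For $P=Q^{1-\eta/4}$, we use the coprimality of $l$ and $b$:

$$\sum_{1\le l\le Q,\ (l,b)=1}\frac1l\le\prod_{j\le Q,\ j\text{ prime},\ j\nmid b}\Big(1-\frac1j\Big)^{-1}\le C\,\frac{\varphi(b)}b\log Q.$$

Summing (21) gives $\Sigma\le C\delta$. The denominator in (20) tends to $-\log(1-\eta/4)>0$, and (c) follows. □

**Lemma 6.** *Conditionally on the training sample, the index $\hat\jmath$ selected by (5) satisfies*

$$\mathbb E\|g_{\hat\jmath}-g\|_1\le3\min_j\|g_j-g\|_1+C\sqrt{\log(2M)/n}.$$

*Proof.* Let $\xi$ be the largest deviation of the $M^3$ averages in (5) from their means. Their summands are bounded by $|Y_i'|+1$, which has bounded second moment. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\mathbb E\xi\le C\sqrt{\log(2M)/n}$.

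Fix $j$. Its criterion value is at most $\|g_j-g\|_1+\xi$, and hence so is that of $\hat\jmath$. With $\phi=\operatorname{sign}(g_{\hat\jmath}-g_j)$,

$$\|g_{\hat\jmath}-g_j\|_1=\int(g_{\hat\jmath}-g)\phi\,dP_X+\int(g-g_j)\phi\,dP_X\le2\|g_j-g\|_1+2\xi.$$

The triangle inequality completes the proof. □

## Appendix B Proofs

**Proof of Proposition 1.** Symmetry holds because $G_\ell(1-u)=-G_\ell(u)$ off $\mathcal Z$. At $G_\ell(u)$, the density equals $\operatorname{dist}(u,\mathcal Z)^{1/2}$. Each interval $(1/(j+1),1/j)$ therefore produces a triangle with slopes $\pm1/2$ and base

$$4\{2j(j+1)\}^{-1/2}\le3/j.$$

The jumps insert intervals of zero density between these triangles, which preserves the Lipschitz constant. For $1/(D+1)<u\le1/D$,

$$|G_\ell(u)|\le\sum_{j=2}^D(3/j+\ell_j).$$

Summing over $D$ and using symmetry gives (4). □

We use two observations below.

First, suppose that the right side of (4) is bounded by a constant depending only on $s$. Choose $c_s\in(0,1]$ so that $\mathbb E|c_sG_\ell(U)|^s\le1/2$. Let $\varepsilon$ equal $c_sG_\ell(U)$ with probability $1-n^{-2}$, and a standard normal variable otherwise. We call this the *positive version* of the law. For large $n$ it satisfies Assumption 3, and its Lipschitz constant depends only on $s$. The training samples from the two laws can be coupled to agree with probability at least $1-1/n$.

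Second, for normal errors with a fixed variance, the minimax $L^1$ risk over a ball of twice differentiable functions is at least $cr_n$ (Stone, 1982). This holds for all estimators based on $2n$ observations. A normal law with small variance satisfies Assumption 3, so

$$\mathcal R_n(\mathcal Q)\ge cr_n\quad\text{for every }\mathcal Q. \tag{22}$$

**Proof of Theorem 1.** For the upper bound, use Lemma 4(a) with a power of two $h\asymp n^{-1/(p+4)}$, and integrate over $x$. The complement of $\mathcal E_n$ contributes at most $2/n$.

For the lower bound, take $\ell_m=m^{1/s}$ and all other $\ell_j=0$. The right side of (4) is bounded, because $m\sum_{D\ge m}D^{-2}\le2$. Lemma 3 applies to $G=c_sG_\ell$ with $j=m$ and $L=c_sm^{1/s}$. Indeed, $G_0'\ge1$, the interval $[0.35,0.48]$ avoids $\mathcal Z$, and $m^{1/s}\le\sqrt m$.

Take a union bound over $\mathcal H_n$, and then pass to the positive version. With probability at least $1-3/n$, every candidate has loss at least $cm^{-1+1/s}$. Combining this with (22) proves the theorem. □

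**Proof of Theorem 2.** Set

$$\ell_j=j^{-2}+Q^{-1+1/s}\log Q\quad\text{for primes }j\le Q+1,$$

and $\ell_j=0$ otherwise. Let $\pi(D)$ count the primes up to $D$. Then

$$\sum_{j\le D}\ell_j\le1+\pi\big(D\wedge(Q+1)\big)\,Q^{-1+1/s}\log Q.$$

Since $\pi(D)\le CD/\log D$ and $s\ge2$,

$$\sum_{D\ge2}D^{-2}\,\pi\big(D\wedge(Q+1)\big)^s\le C\,\frac{Q^{s-1}}{(\log Q)^s}.$$

Thus the right side of (4) is bounded independently of $Q$.

For each $2\le m\le Q+1$, choose a prime factor $j$ of $m$. Apply Lemma 3 to $G=c_sG_\ell$ with $L=c_s\ell_j$. The $\ell_j$ are uniformly bounded, and $\ell_j\ge40^{-2}$ when $m<40$. Hence one constant $c_0$, depending only on $s$, works for all $m$ and $Q$. Moreover,

$$L/m\ge c\,Q^{-2+1/s}\log Q.$$

There are at most $n^{1+1/\gamma}$ triples $(h,\lambda,q)$. On $\mathcal E_n$, the conditional probability that any of them violates the asserted bound is at most

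$$n^{1+1/\gamma}\exp(-cn^{\gamma p})\le1/n.$$

The complement of $\mathcal E_n$ and the passage to the positive version each cost at most $1/n$ more. □

**Proof of Theorem 3.** The lower bound follows from Theorem 2 and (22).

For the upper bounds, use rule (5). The remainder in Lemma 6 is $O(\sqrt{\log n/n})=o(r_n)$. The smallest loss among the candidates is at most their average loss under any $\nu$. It therefore suffices to bound the average in Lemma 4(b), uniformly in $x$, for one $h$ and one $\nu$. The complement of $\mathcal E_n$ again contributes $O(1/n)$.

*Part (i), $s=2$.* Take $\nu=\nu_{Q/2}$. Lemmas 4(b) and 5(a) give the bound

$$C\big(h^2+(\log n)^{3/2}N^{-1/2}+Q^{-3/2}\log Q\big).$$

Choose a power of two $h\asymp(a_n/n)^{1/(p+4)}$.

*Part (i), $s>2$.* Take the same $\nu$ and $\eta=1/(2s)$, and return to (17) and (18). Use Lemma 5(b) for the supremum in (17) and for the integral over $|y|\le Q^\eta$. Together they contribute at most

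$$C\big(N^{-1/2}+Q^{-2+2\eta}\big)\log\log(16Q).$$

Use Lemma 5(a) for the remaining integral. It contributes at most

$$C\Big(N^{-1/2}\int_{|y|>Q^\eta}|y|^{-s/2}dy+Q^{-2+1/s}\Big)\log Q\le C\big(N^{-1/2}+Q^{-2+1/s}\log Q\big).$$

Thus (17) is at most

$$C\big(h^2+N^{-1/2}\log\log n+Q^{-2+1/s}\log Q\big).$$

Again choose $h\asymp(a_n/n)^{1/(p+4)}$.

*Part (ii).* Since $\theta>\theta_s$, there is $\eta\in(0,1/2)$ with $\theta(2-1/s-\eta)>2/(p+4)$. Lemmas 4(b) and 5(c) give the bound

$$C\big(h^2+\sqrt{b_n/N}+Q^{-2+1/s+\eta}\big).$$

The last term is $o(r_n)$. Choose $h\asymp(b_n/n)^{1/(p+4)}$. □

**Proof of Theorem 4.** Let $H$ be a nondecreasing, infinitely differentiable function with $H=0$ on $(-\infty,-1]$, $H=1$ on $[1,\infty)$, and $H'(0)>0$. Put $\ell_j=j^{-1/2}/\log j$. For numbers $0<t_j\le e^{-j}/100$, define

$$G_*(u)=\Phi^{-1}(u)+\sum_{j\ge2}\ell_j\Big[H\Big(\frac{u-1+1/j}{t_j}\Big)-H\Big(\frac{1/j-u}{t_j}\Big)\Big],$$

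where $\Phi$ is the standard normal distribution function.

The sum is locally finite. Thus $G_*$ is a smooth bijection from $(0,1)$ to $\mathbb R$, with $G_*'\ge\sqrt{2\pi}$ and $G_*(1-u)=-G_*(u)$. It is the quantile function of a bounded, smooth, positive and symmetric density.

For $1/(D+1)<u\le1/D$, only terms with $j\le2(D+1)$ occur. Their sum is at most $C\sqrt D/\log D$ in absolute value. Since $\sum_{D\ge2}1/(D\log^2D)<\infty$, the variance $v^2$ of $G_*(U)$ satisfies $c\le v^2\le C$ for every choice of $(t_j)$. Take $G=G_*/v$.

All terms of (6) are nonnegative. Keeping only $k=l=1$ gives

$$R_1(q)\ge\frac{\tau_1(1-\tau_1)}{q^2}\Big(\frac{\ell_mH'(0)}{v\,t_m}\Big)^2.$$

Choosing each $t_m$ sufficiently small proves (i).

For $q\ge\log n$ and large $n$, we have $m\ge40$ and $t_m\le e^{-m}\le(mn)^{-1/2}$. Also

$$G(1/m+t_m)-G(1/m-t_m)\ge\ell_m/v.$$

The fixed function $G$ is Lipschitz on $[0.35,0.48]$. Hence Lemma 3(a) applies with $j=m$ and $L=\ell_m/v$. A union bound over $\mathcal H_n$ and $\log n\le q\le n$, together with Lemma 1, proves (ii). □
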